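# Multivariate Gaussian Network Learning with a Sample Size Free of the Node Dimension

Claude

*Autonomous unpublished manuscript*

## 1 Abstract

We study a Gaussian graphical model on $p$ nodes in which each node carries a vector of dimension about $K$. The graph and the edge strengths are arbitrary, and the weights inside the off-diagonal blocks of the precision matrix are random. We show that the $p\times p$ matrix of squared Frobenius norms of the covariance blocks has an inverse that is approximately supported on the graph. Once $K$ is moderately large, linear programs applied to inner products between observations recover the graph from order $\sqrt{\log p}/s_*$ observations, where $s_*$ is the smallest edge strength. This number does not grow with $K$, and no degree bound or irrepresentability condition is needed. We prove a matching lower bound. We also show that, as $K\to\infty$, $n$ observations of a standardized network become statistically equivalent to $n(n+1)/2$ observations of a univariate Gaussian graphical model on the same graph.

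## 2 Introduction

The missing edges of a Gaussian graphical model are the zeros of its precision matrix. With one variable per node they can be found by penalized likelihood (Friedman et al. [10]), by penalized regressions (Meinshausen & Bühlmann [19], Khare et al. [13]) or by linear programming (Cai et al. [5]). Finding edges of squared partial correlation $s_*$ among $p$ nodes takes at least order $(\log p)/s_*$ observations (Wang et al. [28]).

When each node carries $K$ variables, an edge is a nonzero block of the precision matrix. Kolar et al. [14] proposed a group-penalized likelihood. Under an irrepresentability condition they proved recovery of graphs of maximum degree $d$ from order $d^2K^2\log(pK)$ observations, and asked whether fewer would do. Du & Ghosal [7] proposed the group-penalized pseudo-likelihood `mconcord`. Their theory assumes $K^2q=o(\sqrt{n/\log n})$, where $q$ is the number of edges. Tugnait [25] treated non-convex penalties under $(pK+qK^2)\log p=o(n)$. Results of Eldan [8] and Kong & Valiant [15] on related problems indicate that adjusting for a high-dimensional vector must, in the worst case, cost a power of its dimension.

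The simulations of Du & Ghosal point the other way. They fill the block of each edge with independent random weights, and report that the advantage of their method is greatest when $K$ or $p$ is large, at sample sizes far below what the theory requires. This suggests asking how many observations a network with random weights needs. We show that the node dimension then costs nothing. Edges with $\|\Omega_{ij}\|_F^2/K$ about $s_*$ are found from order $\sqrt{\log p}/s_*$ observations, which is optimal and is less than a univariate network needs. The method does not estimate a single weight. It rests on the fact that the matrix with entries $\|\Sigma_{ij}\|_F^2/K$ is, approximately, the covariance matrix of a univariate graphical model on the same graph.

After normalization this is the matrix of RV coefficients of Robert & Escoufier [21]. Partial correlations computed from such matrices are already used in practice, for instance by Smouse et al. [23], Aben et al. [1] and Ghanbari et al. [11]. Measures of this kind do not characterize conditional independence in general (Székely & Rizzo [24]). Our results give conditions under which the partial RV coefficients do.

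Several ingredients come from elsewhere. A linear equation for squared resolvent entries is classical in the Wegner orbital model (Schäfer & Wegner [22]), and was proved for random band matrices by Erdős et al. [9]. We need it outside the spectrum, with a sharp entrywise error that is uniform over all graphs and strengths. Estimation of $\|\Sigma_{ij}\|_F^2$ by inner products appears in Li & Chen [18], and Gaussian limits of Gram matrices in Bubeck et al. [4]. Janzing et al. [12] used generic orientations of linear maps to infer causal direction. To our knowledge, the consequences for structure learning proved here are new.

Section 3 gives the model and the estimator, and Section 4 states the results. The theorems are proved in Section 5 from lemmas whose proofs are in Appendix A. Appendix B states the published results that we use.

## 3 Method description

### 3.1 Model and estimation procedure

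Node $i\in\{1,\dots,p\}$, $p\ge3$, carries $Y_i\in\mathbb R^{K_i}$. Put $K=\max_iK_i$. Given $\Omega$, we observe $n$ independent copies $Y^1,\dots,Y^n$ of $Y=(Y_1,\dots,Y_p)\sim N(0,\Sigma)$, where $\Sigma=\Omega^{-1}$. The blocks of $\Omega$ are
$$
\Omega_{ii}=D_i,\qquad \Omega_{ij}=\Omega_{ji}^T=\sqrt{s_{ij}/K}\;\Xi_{ij}\quad(i<j). \tag{1}
$$
The matrices $D_i$ are deterministic and unknown. The entries of all the $\Xi_{ij}$ are independent, with mean zero and variance one. The matrix $s=(s_{ij})$ of *strengths* is deterministic, unknown, symmetric and nonnegative, with zero diagonal. The edges are the pairs with $s_{ij}>0$. If all $K_i=K$, then $s_{ij}$ is the mean of $\|\Omega_{ij}\|_F^2/K$ in (1).

We write $\|\cdot\|$ for the operator norm, $|\cdot|_{\max}$ for the largest absolute entry and $\|\cdot\|_\infty$ for the largest absolute row sum. The coordinate projection onto node $i$ is $P_i$.

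Define the $p\times p$ matrix $R$ by
$$
R_{ij}=\|\Sigma_{ij}\|_F^2/K .
$$
For $t\ne u$, the vector $W^{tu}\in\mathbb R^p$ with coordinates $K^{-1/2}\langle Y_i^t,Y_i^u\rangle$ has mean zero and covariance $R$, given $\Omega$. We treat these vectors as observations of a univariate network and estimate $R^{-1}$ by the linear programs of Cai et al. [5].

### 3.2 Algorithm

*Input:* a tuning parameter $\lambda$ and a threshold $\tau$.

*Step 1:* With $n_1=\lfloor n/2\rfloor$ and $n_2=n-n_1$, compute
$$
\hat R=\frac1{n_1n_2}\sum_{t\le n_1<u}W^{tu}(W^{tu})^T .
$$

*Step 2:* For each $i$, let $\hat v_i$ minimize $\|v\|_1$ subject to $|\hat Rv-e_i|_{\max}\le\lambda$. Put $\hat v_i=0$ if no $v$ is feasible.

*Step 3:* For $i\ne j$ put $\hat s_{ij}=-(\hat v_{ij}+\hat v_{ji})/2$. Report the edge $\{i,j\}$ if $\hat s_{ij}>\tau$.

Step 1 takes $O(n^2p(K+p))$ operations, and the size of the linear programs does not involve $K$. Orthogonal transformations within nodes leave the output unchanged.

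## 4 Large Sample Properties

Fix $\Lambda\ge2$. Constants $c,C,C_0,C_1,\dots$ are positive and depend only on $\Lambda$. Theorems 1–3 use the following conditions.

- **(C0)** $K_i\ge K/\Lambda$ and $\sum_js_{ij}\le\Lambda$ for all $i$, and $\max s_{ij}\le\bar s$ for some $0<\bar s\le\Lambda$.
- **(C1)** The event $\mathcal G=\{\Lambda^{-1}I\preceq\Omega\preceq\Lambda I\}$ has probability at least $1/2$ under (1), and $\Omega$ is drawn from (1) conditionally on $\mathcal G$.
- **(C2)** Either the weights $\Xi$ are Gaussian, or they are bounded by $\Lambda$ and the $D_i$ are diagonal.

The bound on $\sum_js_{ij}$ is the scaling that keeps the spectrum bounded, and it does not restrict the degree. For Gaussian weights, the norm bound of Bandeira & van Handel [3] gives (C1) for a suitable $\Lambda$ when the eigenvalues of the $D_i$ are bounded and exceed $2\max_i(\sum_js_{ij})^{1/2}$ by a fixed margin, and $K$ exceeds a large multiple of $\log p$. Condition (C2) covers the five-point weight distribution of [7], though only with diagonal $D_i$.

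Throughout, $L$ is a confidence parameter with $\log p\le L\le K$. The main choice is $L=\log p$.

**Theorem 1.** *Under (C0)–(C2), with probability at least $1-Ce^{-L}$,*
$$
\max_{i\ne j}\big|(R^{-1})_{ij}+s_{ij}\big|\le C\,\bar s\sqrt L/K .
$$

**Theorem 2.** *Assume (C0)–(C2). There are $C_1,C_2$ with the following property. If $n\ge C_1\sqrt L$ and*
$$
\lambda\ge C_1\sqrt L\Big(\frac1n+\frac{\bar s}K\Big),
$$
*then with probability at least $1-Ce^{-L}$:*

1. *(estimation) $\max_{i\ne j}|\hat s_{ij}-s_{ij}|\le C_2\lambda$;*
2. *(selection) with $\tau=C_2\lambda$, no false edge is reported, and every edge with $s_{ij}>2C_2\lambda$ is reported.*

Suppose that every edge has strength at least $s_*$. Taking $\lambda=s_*/(3C_2)$, the graph is recovered with probability at least $1-C/p$ whenever
$$
n\ge C\,\frac{\sqrt{\log p}}{s_*},\qquad K\ge\max\Big\{\log p,\ C\,\frac{\bar s}{s_*}\sqrt{\log p}\Big\}. \tag{2}
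$$
For instance, if the degrees are at most $d$ and the strengths are of order $1/d$, then order $d\sqrt{\log p}$ observations suffice for every $K\ge C\log p$. This holds for all $d<p$.

The next result shows that the sample size in (2), and both terms in Theorem 2, are of the best possible order.

**Theorem 3.** *Let $p\ge50$ and $K_i=K\ge\log p$, and let the weights be Gaussian. There are $c,s_0>0$ such that for $\bar s\le s_0$:*

1. *If $n\le c\sqrt{\log p}/\bar s$, every graph estimator errs with probability at least $1/2$ for some model that satisfies (C0)–(C2) and has one edge, of strength $\bar s$.*
2. *For every $n$ and every estimator $\hat s$, there is a model satisfying (C0)–(C2) under which, with probability at least $1/2$,*
$$
\max_{i\neq j}|\hat s_{ij}-s_{ij}|\ge c\min\Big\{\bar s,\ \sqrt{\log p}\Big(\frac1n+\frac{\bar s}K\Big)\Big\}.
$$

The square root in (2) arises because pairs of observations act as independent observations. In the limit this description is exact. For $t\le u$, define $\Phi^{tu}\in\mathbb R^p$ by
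$$
\Phi^{tu}_i=\frac{\langle Y_i^t,Y_i^u\rangle-K\delta_{tu}}{\sqrt{K(1+\delta_{tu})}} .
$$

**Theorem 4.** *Fix $p$ and $n$, and let $K_i=K\to\infty$. Let $s$ be a strength matrix with $I-s$ positive definite. Take Gaussian weights and $D_i=(1+\sum_js_{ij})I$ in (1), and condition on $\Omega\succ0$. Then $(\Phi^{tu})_{t\le u}$ is sufficient for $s$. Its law converges in total variation to that of $n(n+1)/2$ independent $N(0,(I-s)^{-1})$ vectors.*

This choice of $D_i$ makes the variances asymptotically one. On any finite set of such $s$, the two experiments therefore have Le Cam distance tending to zero. Every univariate model with unit partial variances and nonnegative partial correlations arises as a limit.

For fixed $p$, the weights inside a block need not be independent. The singular values of each block may be arbitrary, as long as the blocks are oriented independently.

**Theorem 5.** *Fix $p$, and let $K_i=K\to\infty$. Let $\Omega_{ii}=D_i$ and $\Omega_{ij}=O_{ij}B_{ij}O_{ji}^T$ for $i<j$, where $D_i$ and $B_{ij}$ are deterministic and the $O_{ij}$ are independent Haar orthogonal matrices. Assume (C1) for this law, and put $s_{ij}=\|B_{ij}\|_F^2/K$. Then for $i\ne j$,*
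$$
c\,s_{ij}-o_P(1)\le-(R^{-1})_{ij}\le C\,s_{ij}+o_P(1).
$$
*If all nonzero strengths are at least a fixed $s_*$, and $L$ and $n\ge C\sqrt L/s_*$ are fixed, then the algorithm with $\lambda$ and $\tau$ suitable constant multiples of $s_*$ recovers the graph with probability at least $1-Ce^{-L}-o(1)$.*

Some assumption on the orientations is unavoidable.

**Proposition 1.** *There are two distributions of precision matrices on three nodes of dimension $K$, with spectra in a fixed compact subset of $(0,\infty)$, such that the graph is a path under one and a triangle under the other. All edge strengths are bounded below, and for every fixed $n$ the total variation distance between the two laws of the data tends to zero as $K\to\infty$.*

Our results require the weights to be isotropic in the coordinates in which the data are recorded. We make no claim for data that have first undergone unknown non-orthogonal transformations within nodes.

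## 5 Proof of the theorems

For Gaussian weights, a rotation within each node makes the $D_i$ diagonal without changing the law of $\Xi$, the matrix $R$ or the estimator. So in the proofs of Theorems 1–4 the $D_i$ are diagonal.

Put $\sigma=\bar s/K$ and $\mathcal G'=\{(2\Lambda)^{-1}I\prec\Omega\prec2\Lambda I\}$. Let $\mathrm P$ denote the unconditioned law (1). Let $\mathrm P'$, $\mathrm E'$ and the $L^q$ norm $\|\cdot\|_q$ refer to this law conditioned on $\mathcal G'$. The probability of an event given $\mathcal G$ is at most twice its $\mathrm P'$-probability.

Write $\Sigma(a,a)$ for a scalar diagonal entry, and $a\in i$ when coordinate $a$ belongs to node $i$. Define
$$
g_i=\frac1K\sum_{a\in i}\Sigma(a,a),\qquad m_i=\frac1K\sum_{a\in i}\Sigma(a,a)^2,\qquad F_{il}=R_{il}-m_i\{\delta_{il}+(sR)_{il}\}.
$$
Lemmas 1–4 assume (C0)–(C2).

**Lemma 1.** *On $\mathcal G'$, the numbers $g_i$ and $m_i$ and the eigenvalues of $R$ lie in $[c,C]$, and $\|R\|_\infty\le C$.*

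**Lemma 2.** *We have $\mathrm P(\mathcal G'^c)\le C\sigma$. There is $C_0$ such that, for $i\ne l$ and $t\ge0$,*
$$
\mathrm P'\{\|\Sigma_{il}\|^2>C_0\sigma(K+t)\}\le2e^{-t}.
$$

**Lemma 3.**

1. *For all $i,l$, we have $|\mathrm E'F_{il}|\le C\sigma$.*
2. *Suppose that $K_i=K$ and $D_i=d_iI$, and put $h_i=d_i-(sg)_i$. Then $|\mathrm E'(g_ih_i)-1|\le C\sigma$, and $\|\Sigma(a,a)^{-1}-h_i\|_2\le C\sqrt\sigma$ for $a\in i$.*

The off-diagonal entries of $R$ are not convex functions of $\Omega$, so we truncate them. Put $r^2=4C_0\bar s$ and $\tilde R_{ii}=R_{ii}$, and for $i\ne l$ let
$$
\tilde R_{il}=K^{-1}\max_{\|U\|\le r}\big\{2\,\mathrm{tr}(U^T\Sigma_{il})-\|U\|_F^2\big\}.
$$

**Lemma 4.**

1. *For $i\ne l$, we have $0\le\tilde R_{il}\le R_{il}$ and $\mathrm E'(R_{il}-\tilde R_{il})\le C\sigma$. Also $\tilde R_{il}=R_{il}$ when $\|\Sigma_{il}\|\le r$.*
2. *For $q\ge2$ and $i\ne l$, we have $\|\tilde R_{il}-\mathrm E'\tilde R_{il}\|_q\le C\sigma\sqrt q$. For $f\in\{R_{ii},m_i,g_i\}$, we have $\|f-\mathrm E'f\|_q\le C\sqrt q/K$.*

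**Lemma 5.** *Fix $\Omega$ in $\mathcal G$, and let $n\ge\max(2,\sqrt L)$. With probability at least $1-Ce^{-L}$, for all $i,j$,*
$$
|\hat R_{ij}-R_{ij}|\le C\Big(\frac{\sqrt L}n+\sqrt{\frac{R_{ij}L}{nK}}\Big).
$$

**Lemma 6.** *If $\Theta$ is symmetric and $|\Theta\hat R-I|_{\max}\le\lambda$, then $|\hat v_i-\Theta e_i|_{\max}\le2\lambda\|\Theta\|_\infty$ for all $i$.*

**Lemma 7.** *Take two nodes of dimension $K$, with $D_1=D_2=I$, Gaussian weights and strength $\bar s\le s_0$. If $s_0$ is small enough, then (C1) holds. Let $g$ be the mean of $g_1$ given $\mathcal G$. The Kullback–Leibler divergence of the marginal law of the data from $N(0,gI)^{\otimes n}$ is at most $\log2+C(n\bar s+n^2\bar s^2)$.*

**Lemma 8.** *Fix $p$ and $n$, and let $K_i=K\to\infty$. Let $\Omega$ be deterministic and in $\mathcal G$, with $\sqrt K(g_i-1)\to0$ and $R\to R_\infty$. Then $(\Phi^{tu})_{t\le u}$ converges in total variation to a family of independent $N(0,R_\infty)$ vectors.*

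**Proof of Theorem 1.** Let $\tilde F$ be $F$ with $\tilde R$ in place of $R$. Lemmas 3(1) and 4(1), with (C0), give $|\mathrm E'\tilde F_{il}|\le C\sigma$.

By Lemma 1, $m_i\le C$ and $0\le(s\tilde R)_{il}\le\bar s\|R\|_\infty\le C\bar s$. For $l\ne i$, the variables $m_i$ and $R_{ll}$ thus enter $\tilde F_{il}$ only with multipliers of size at most $C\bar s$. Lemma 4(2), Minkowski's inequality and $\sum_js_{ij}\le\Lambda$ give
$$
\|\tilde F_{il}\|_q\le C\sigma\sqrt q\quad(l\ne i),\qquad\|\tilde F_{ii}\|_q\le C\sqrt q/K .
$$
Apply Markov's inequality with $q=2L$, apply Lemma 2 with $t=3K$, and take a union bound over pairs. Outside an event of probability $Ce^{-L}$ we have $\tilde R=R$ and, for all $l\ne i$,
$$R_{il}\le C\bar s,\qquad|F_{il}|\le C\sigma\sqrt L,\qquad|F_{ii}|\le C\sqrt L/K. \tag{3}
$$

Put $\theta_i=\{1+(sR)_{ii}\}/R_{ii}$ and $\Theta=\mathrm{diag}(\theta)-s$. Then $\|\Theta\|_\infty\le C$ and $(\Theta R)_{ii}=1$. Moreover,
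$$
\theta_i-\frac1{m_i}=-\frac{F_{ii}}{m_iR_{ii}},\qquad(\Theta R)_{il}=\Big(\theta_i-\frac1{m_i}\Big)R_{il}+\frac{F_{il}}{m_i}\quad(l\ne i).
$$
Hence $\mathcal E=\Theta R-I$ satisfies
$$
|\mathcal E|_{\max}\le C\sigma\sqrt L. \tag{4}
$$

Since also $\|\mathcal E\|_\infty\le C$, each row of $\mathcal E$ has squared Euclidean norm at most $C\sigma\sqrt L$. By Lemma 1 the same holds for the rows of the symmetric matrix $\Delta=\Theta-R^{-1}=\mathcal ER^{-1}$. Now $\Delta=\mathcal E\Theta-\mathcal E\Delta$. Bounding the first term by (4) and the second by the Cauchy–Schwarz inequality gives
$$
|R^{-1}-\Theta|_{\max}\le C\sigma\sqrt L. \tag{5}
$$
The off-diagonal entries of $\Theta$ are $-s_{ij}$. ∎

**Proof of Theorem 2.** Work on the intersection of the events in (3) and Lemma 5. Put $\varepsilon=\sqrt L(1/n+\bar s/K)$ and $\eta=|\hat R-R|_{\max}$. Since $\sqrt{\bar sL/(nK)}\le\varepsilon/2$, we have
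$$
|\hat R_{il}-R_{il}|\le C\varepsilon\quad(i\ne l),\qquad\bar s\eta\le C\varepsilon .
$$
Since $L\le K$, we also have $\eta\le C(\sqrt L/n+n^{-1/2})$. So $\hat R_{ii}\ge R_{ii}/2$ once $C_1$ is large.

Put $\theta_i^*=\{1+(s\hat R)_{ii}\}/\hat R_{ii}$ and $\Theta^*=\mathrm{diag}(\theta^*)-s$. Then $|\theta^*_i-\theta_i|\le C\eta$, $\|\Theta^*\|_\infty\le C$ and $(\Theta^*\hat R)_{ii}=1$. For $l\ne i$,
$$
(\Theta^*\hat R)_{il}=\mathcal E_{il}+\theta^*_i(\hat R-R)_{il}+(\theta^*_i-\theta_i)R_{il}-\sum_js_{ij}(\hat R-R)_{jl}.
$$
The third term and the summand with $j=l$ are at most $C\bar s\eta$ in absolute value. The other terms total at most $C\varepsilon$. Thus $|\Theta^*\hat R-I|_{\max}\le C\varepsilon\le\lambda$ for $C_1$ large. Lemma 6 gives part 1, and part 2 follows from it. ∎

**Proof of Theorem 3.** For each pair $\{i,j\}$, place the model of Lemma 7 on that pair and put $D_k=g^{-1}I$ at every other node. These $\binom p2\ge p$ models satisfy (C0)–(C2). Each data law has divergence at most $\log2+C(n\bar s+n^2\bar s^2)$ from the common law $N(0,gI)^{\otimes n}$. For $n\bar s\le c\sqrt{\log p}$, this is at most $\log2+(\log p)/8$. Fano's inequality (B6) gives part 1.

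Applying part 1 with strength $\min(\bar s,c\sqrt{\log p}/n)$ shows that the estimation error is at least half of that strength, with probability at least $1/2$. It remains to prove a lower bound of order $\bar s\sqrt{\log p}/K$, a quantity that is at most $\bar s$.

Take all $D_i=I$ and a matching of $\lfloor p/2\rfloor$ edges of strength $\bar s$. Form $\lfloor p/2\rfloor$ alternatives by multiplying one of the strengths by $1-\epsilon$, where $\epsilon=c\sqrt{\log p}/K$. Under each alternative, the unconditioned law of $\Omega$ has divergence at most $CK^2\epsilon^2$ from the original law. By (B6), for small $c$, even an observer of $\Omega$ misidentifies the alternative with average probability at least $0.6$.

For $s_0$ small, Gaussian concentration of the norms of the blocks gives $\mathrm P(\mathcal G^c)\le pe^{-cK/s_0}\le0.1$. So the error probability after conditioning is at least $1/2$. An estimator with error less than $\bar s\epsilon/2$ would identify the alternative. This proves part 2. ∎

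**Proof of Theorem 4.** The marginal law of the data is invariant under separate orthogonal transformations of the nodes. Given the $p$ Gram matrices, the data are therefore uniform on an orbit, whatever $s$ is. This proves sufficiency.

Put $d_i=1+\sum_js_{ij}$, $w=(I-s)^{-1}\mathbf 1$ and $z=\mathbf 1+\epsilon w$. Apply (B3) to $-\Omega$ with $Z=\sum_iz_iP_i$. This gives
$$
\lambda_{\min}(\Omega)\ge\min_i\{d_i-1/z_i-(sz)_i\}-o_P(1)=\epsilon+O(\epsilon^2)-o_P(1).
$$
The same result bounds $\lambda_{\max}(\Omega)$. Fixing a small $\epsilon>0$, we find $\Lambda$, depending on $s$, for which (C0) holds and $\mathrm P(\mathcal G)\to1$. We may therefore condition on $\mathcal G$.

Lemmas 3(2) and 4(2) give $g_ih_i=1+O_P(1/K)$ and $m_i=g_i^2+o_P(1)$. With $G=\mathrm{diag}(g)$, the first relation reads
$$
(G^{-1}-s)(\mathbf 1-g)=O_P(1/K). \tag{6}
$$
The second relation, together with (3) and (5) for $L=\log K$, gives
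$$
R^{-1}=G^{-2}-s+o_P(1). \tag{7}
$$

Since $R\succ0$, it follows that $\lambda_{\max}(GsG)\le1+o_P(1)$. For a nonnegative unit vector $x$, the Cauchy–Schwarz inequality yields
$$
x^TG^{1/2}sG^{1/2}x\le(x^Tsx)^{1/2}(x^TGsGx)^{1/2}\le\lambda_{\max}(s)^{1/2}+o_P(1).
$$
The matrix on the left has nonnegative entries, so this bounds its largest eigenvalue. As $\lambda_{\max}(s)<1$, the matrix in (6) has a bounded inverse with probability tending to one. Thus $g=\mathbf 1+O_P(1/K)$, and (7) gives $R\to(I-s)^{-1}$ in probability.

By Lemma 8, the total variation distance conditional on $\Omega$ tends to zero in probability. Averaging over $\Omega$ finishes the proof. ∎

**Proof of Theorem 5.** By (C1), the $B_{ij}$ and $D_i$ have norm at most $\Lambda$. It suffices to argue along a subsequence on which all their joint normalized trace moments converge.

Conjugating $\Omega$ by an independent Haar element of $O(K)^p$ does not change $R$. So we may assume that $\Omega=\sum_eX_e$, where $X_e=U_eX_e^0U_e^T$. There are $J$ summands, one for each pair of nodes and one for the block diagonal. The $X_e^0$ are deterministic, and the $U_e$ are independent Haar elements of $O(K)^p$.

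By (B5), the joint moments of the $X_e$ and the $P_i$ converge in probability to those of operators in a tracial von Neumann algebra. We keep the same symbols for the limits. The limit of $\Omega$ has spectrum in $[\Lambda^{-1},\Lambda]$, and $R$ converges by polynomial approximation of $1/x$.

Let $\mathcal B$ be the span of the $P_i$, with conditional expectation $E_{\mathcal B}$. The limits $X_e$ are free over $\mathcal B$. To see this, expand an alternating product of $\mathcal B$-centered elements into blocks, and split each deterministic block into its scalar and trace-zero parts. A nonzero scalar part occurs only between two different Haar matrices. Each resulting term is an alternating product of nontrivial reduced words in the Haar matrices and trace-zero matrices, so its limiting trace is zero.

Identify $\mathcal B$ with $\mathbb C^p$ and put $g(t)=E_{\mathcal B}(\Omega+t)^{-1}$. Let $E_e$ be the conditional expectation onto the algebra generated by $\mathcal B$ and $X_e$. By subordination (B5),
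$$
E_e(\Omega+t)^{-1}=\{X_e+\omega_e(t)\}^{-1},\qquad\omega_e(t)\in\mathcal B, \tag{8}
$$
when $\operatorname{Im}t\succ0$. The left side is analytic and invertible near $t=0$, so (8) continues to a neighbourhood of $0$.

Equation (8) gives $E_{\mathcal B}\{X_e(\Omega+t)^{-1}\}=1-\omega_eg$. Summing over $e$ and using $(\Omega+t)(\Omega+t)^{-1}=1$, we obtain
$$
t=\sum_e\omega_e(t)-(J-1)/g(t). \tag{9}
$$
Let $R^e$ be the matrix $R$ formed from $\Sigma^e=E_e\Sigma=\{X_e+\omega_e(0)\}^{-1}$. The spectrum of $\Sigma^e$ lies in $[\Lambda^{-1},\Lambda]$, so $R^e$ has eigenvalues in $[c,C]$, as in Lemma 1. At $t=0$, the Jacobian of $g$ is $-R$. By (8), the Jacobian of $\omega_e$ is $(R^e)^{-1}R$. Differentiating (9) therefore gives
$$
R^{-1}=\sum_e(R^e)^{-1}-(J-1)\,\mathrm{diag}(g(0)^{-2}).
$$

Only the summand $e=\{i,j\}$ contributes to the entry $(i,j)$. Hence
$$
-(R^{-1})_{ij}=\frac{R^e_{ij}}{R^e_{ii}R^e_{jj}-(R^e_{ij})^2}.
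$$
The Schur complement formula gives $\Sigma^e_{ij}=-\Sigma^e_{ii}(X_e)_{ij}/\omega_{e,j}(0)$, where $\omega_{e,j}(0)\in[\Lambda^{-1},\Lambda]$. So $cs_{ij}\le R^e_{ij}\le Cs_{ij}$, which proves the first assertion.

Condition (C1) implies $\sum_js_{ij}\le\Lambda^2$. Hence $\|R^{-1}\|_\infty\le C$ with probability tending to one. For $K\ge\max(n,L)$, Lemma 5 gives $|\hat R-R|_{\max}\le C\sqrt L/n$. Lemma 6 with $\Theta=R^{-1}$ now gives the second assertion. ∎

**Proof of Proposition 1.** Take $\Sigma^\pm=U(\Gamma^\pm\otimes I_K)U^T$, where $U$ is Haar distributed on $O(K)^3$ and
$$
\Gamma^\pm=\begin{pmatrix}1&1/2&\pm1/4\\1/2&1&1/2\\\pm1/4&1/2&1\end{pmatrix}.
$$
Both $\Gamma^\pm$ are positive definite. The graph of $(\Gamma^+)^{-1}$ is a path and that of $(\Gamma^-)^{-1}$ is a triangle. The two models have $g_i=1$ and the same $R$. By Lemma 8, their Gram matrices have the same limit in total variation. Given the Gram matrices, the two data laws agree by invariance. ∎

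## Appendix A. Proof of the lemmas

**Proof of Lemma 1.** The bounds on $g_i$ and $m_i$ are immediate. For $X=\sum_ix_iP_i$, we have $x^TRx=\mathrm{tr}(X\Sigma X\Sigma)/K$. This lies between $\lambda_{\min}(\Sigma)^2\mathrm{tr}(X^2)/K$ and $\lambda_{\max}(\Sigma)^2\mathrm{tr}(X^2)/K$. Finally, $\sum_lR_{il}=\mathrm{tr}(P_i\Sigma^2)/K\le4\Lambda^2$. ∎

**Proof of Lemma 2.** The affine map $\Xi\mapsto\Omega$ is $\sqrt{2\sigma}$-Lipschitz in the Frobenius norm. The functions $\lambda_{\max}(\Omega)$ and $-\lambda_{\min}(\Omega)$ are convex, and (C1) bounds their medians. By (B1), $\mathrm P(\mathcal G'^c)\le Ce^{-c/\sigma}\le C\sigma$.

Let $\Omega_{-i}$ be $\Omega$ with node $i$ deleted, and let $A=(\Omega_{ij})_{j\ne i}$. Then $\Sigma_{il}=-\Sigma_{ii}AM$, where $M$ is the block column of $\Omega_{-i}^{-1}$ belonging to node $l$. The matrix $M$ is independent of $A$, and $\|M\|\le2\Lambda$ on $\mathcal G'$.

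For fixed $M$ with this bound and unit vectors $u,v$, the variable $u^TAMv$ is sub-Gaussian with variance proxy $C\sigma$. A union bound over $1/4$-nets, each of size at most $9^K$, gives $\|AM\|^2\le C\sigma(K+t)$ with probability at least $1-e^{-t}$. Since $\mathrm P(\mathcal G')\ge1/2$, the claim follows. ∎

**Proof of Lemma 3.** Fix $a\in i$. Let $x$ be column $a$ of $\Omega$ with its diagonal entry replaced by zero. Its coordinates are independent and centered, with covariance $V=\sum_j(s_{ij}/K)P_j$. Note that $\|V\|\le\sigma$ and $\mathrm{tr}V\le\Lambda$.

Let $\mathcal G_a\supset\mathcal G'$ be the event that the minor of $\Omega$ without coordinate $a$ has spectrum in $[(2\Lambda)^{-1},2\Lambda]$. On $\mathcal G_a$, let $\Sigma'$ be the inverse of this minor, padded with zeros. The minor is independent of $x$. On $\mathcal G'$, the Schur complement formula gives
$$
\Sigma(a,a)^{-1}=\Omega(a,a)-x^T\Sigma'x,\qquad\Sigma e_a=\Sigma(a,a)(e_a-\Sigma'x), \tag{10}
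$$
and $\Sigma-\Sigma'$ has rank one and norm at most $C$.

Let $M$ be a symmetric matrix determined by the minor, with $\|V^{1/2}MV^{1/2}\|_F\le\nu$ on $\mathcal G_a$. Put $Z_M=x^TMx-\mathrm{tr}(VM)$. Given the minor, $Z_M$ has mean zero and variance at most $C\nu^2$. We use two choices:

- For $M=\Sigma'$, we may take $\nu=C\sqrt\sigma$, since $\mathrm{tr}(V\Sigma'V\Sigma')\le C\|V\|\mathrm{tr}V$.
- For $M=\Sigma'P_l\Sigma'$, we may take $\nu=C\sigma\sqrt K\le C\sqrt\sigma$, since $M$ has bounded norm and rank at most $K$.

We claim that for both choices and $k\in\{1,2\}$,
$$
\big|\mathrm E\{1_{\mathcal G'}\Sigma(a,a)^kZ_M\}\big|\le C\sigma. \tag{11}
$$
On $\mathcal G'$, the power $\Sigma(a,a)^k$ equals
$$
\psi=\max\{\Omega(a,a)-x^T\Sigma'x,\ (2\Lambda)^{-1}\}^{-k},
$$
a bounded Lipschitz function of $x^T\Sigma'x$. On $\mathcal G_a$, the conditional variance of $\psi$ given the minor is thus at most $C\sigma$. The Cauchy–Schwarz inequality gives $|\mathrm E(1_{\mathcal G_a}\psi Z_M)|\le C\sqrt\sigma\,\nu$. The contribution of $\mathcal G_a\setminus\mathcal G'$ is at most $C\,\mathrm P(\mathcal G'^c)^{1/2}\nu\le C\sqrt\sigma\,\nu$ by Lemma 2. This proves (11).

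Take $M=\Sigma'P_l\Sigma'$. On $\mathcal G'$, the matrix $\Sigma P_l\Sigma-M$ has rank at most two and bounded norm. Hence
$$
\mathrm{tr}(VM)=\mathrm{tr}(V\Sigma P_l\Sigma)+O(\sigma)=(sR)_{il}+O(\sigma).
$$
By (10),
$$
|P_l\Sigma e_a|^2=\Sigma(a,a)^2\{\delta_{il}+(sR)_{il}+Z_M+O(\sigma)\}.
$$
Sum over $a\in i$, divide by $K$ and apply (11). This proves part 1.

In the same way, $\mathrm{tr}(V\Sigma')=(sg)_i+O(\sigma)$. So $\Sigma(a,a)^{-1}=h_i-Z_{\Sigma'}+O(\sigma)$, which gives the $L^2$ bound in part 2. Multiplying by $\Sigma(a,a)$, averaging over $a$ and applying (11) gives the other bound. ∎

**Proof of Lemma 4.** Let $y_1,y_2,\dots$ be the singular values of $\Sigma_{il}$. Then
$$
R_{il}-\tilde R_{il}=K^{-1}\sum_k(y_k-r)_+^2\le(\|\Sigma_{il}\|^2-r^2)_+ .
$$
Integrating the tail bound of Lemma 2 proves part 1.

For $H\succeq0$, the function $\Omega\mapsto\mathrm{tr}(H\Omega^{-1})$ is convex. On the convex set $\mathcal G'$ it is $C\|H\|_F$-Lipschitz. For $\|U\|\le r$, let $H_U$ be supported on nodes $i$ and $l$, where it equals
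$$
\begin{pmatrix}rI&U\\U^T&rI\end{pmatrix}\succeq0 .
$$
Then $\|H_U\|_F\le Cr\sqrt K$ and
$$
K\tilde R_{il}=\max_{\|U\|\le r}\big\{\mathrm{tr}(H_U\Sigma)-\|U\|_F^2\big\}-\mathrm{tr}(H_0\Sigma).
$$
Thus on $\mathcal G'$, $\tilde R_{il}$ is a difference of two convex functions of $\Xi$. Each has Lipschitz constant $CrK^{-1/2}\sqrt\sigma\le C\sigma$.

Similarly, on $\mathcal G'$,
$$
KR_{ii}=\max_{0\preceq H\preceq2\Lambda I}\{2\,\mathrm{tr}(H\Sigma_{ii})-\|H\|_F^2\}.
$$
Restricting to diagonal $H$ gives $Km_i$, and $Kg_i=\mathrm{tr}(P_i\Sigma)$. So $R_{ii}$, $m_i$ and $g_i$ are convex in $\Xi$, with Lipschitz constant $CK^{-1/2}\sqrt\sigma\le C/K$.

A convex $\ell$-Lipschitz function $f$ on a convex set extends to the convex $\ell$-Lipschitz function $x\mapsto\inf_y\{f(y)+\ell|x-y|\}$ on the whole space. Apply (B1) to these extensions and use $\mathrm P(\mathcal G')\ge1/2$. This proves part 2. ∎

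**Proof of Lemma 5.** Let $S$ and $S'$ be the second-moment matrices of the two halves of the sample. Then $K\hat R_{ij}=\mathrm{tr}(S_{ij}S'_{ji})$, so
$$
K(\hat R_{ij}-R_{ij})=\mathrm{tr}\{(S-\Sigma)_{ij}S'_{ji}\}+\mathrm{tr}\{\Sigma_{ij}(S'-\Sigma)_{ji}\}.
$$
By (B2), outside an event of probability $2e^{-3K}$, we have $\|(S'-\Sigma)_{ij}\|\le C(\sqrt{K/n}+K/n)$. This implies
$$
\|S'_{ij}\|\le C(1+K/n),\qquad\|S'_{ij}\|_F\le\sqrt{KR_{ij}}+CK/\sqrt n .
$$
For the second bound, use $\mathrm{rank}\,S'_{ij}\le n$ when $n\le K$, and $\mathrm{rank}(S'-\Sigma)_{ij}\le K$ otherwise.

Apply the trace bound in (B2) to both terms, conditioning on $S'$ for the first. With probability at least $1-Ce^{-3L}$,
$$
|\hat R_{ij}-R_{ij}|\le C\Big(\sqrt{\frac{R_{ij}L}{nK}}+\frac{\sqrt L}n+\frac L{nK}+\frac L{n^2}\Big).
$$
Each of the last two terms is at most $\sqrt L/n$. A union bound over pairs completes the proof. ∎

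**Proof of Lemma 6.** This is the argument of Cai et al. [5]. By symmetry, $\Theta e_i$ is feasible, so $\|\hat v_i\|_1\le\|\Theta\|_\infty$. The claim follows from
$$
\hat v_i-\Theta e_i=\Theta(\hat R\hat v_i-e_i)-(\Theta\hat R-I)\hat v_i .\qquad∎
$$

**Proof of Lemma 7.** Write $B=\Omega_{12}$. Then $\mathcal G=\{\|B\|\le1-1/\Lambda\}$ is convex, and its probability $\pi$ is at least $1/2$ for small $s_0$. Note that $g_1=g_2$ and $g\in[\Lambda^{-1},\Lambda]$. Let $\mathbf Y_1,\mathbf Y_2$ be the $n\times K$ data matrices, and put $T_k=\mathbf Y_k\mathbf Y_k^T-KgI$.

Let $\mathbb P_n$ be the joint law of $(B,\mathbf Y)$ in the model. Define $\mathbb Q_n$ by giving $\mathbf Y$ independent $N(0,g)$ entries and setting $B=\sqrt\sigma\,\Xi-\sigma\mathbf Y_1^T\mathbf Y_2$, with $\Xi$ standard Gaussian and independent of $\mathbf Y$. Completing the square in $B$ shows that, on $\mathcal G$,
$$
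\log\frac{d\mathbb P_n}{d\mathbb Q_n}=n\,a(B)+Z_n-\log\pi,\qquad Z_n=\beta\,\mathrm{tr}(T_1+T_2)+\frac\sigma2\,\mathrm{tr}(T_1T_2). \tag{12}
$$
Here $\beta=(1/g-1+\bar sg)/2$, and $a(B)$ is $\frac12\log\det\Omega$ plus a constant that does not depend on $n$.

We bound the mean of $a$ using the case $n=1$. Under $\mathbb Q_1$, the variable $Z_1$ has mean zero and second moment at most $CK$. Gaussian norm tails give $\mathbb Q_1(\mathcal G^c)\le Ce^{-cK/\bar s}$ for small $s_0$. By (12) and $e^z\ge1+z$,
$$
\mathbb E_{\mathbb P_1}e^{-a}=\pi^{-1}\mathbb E_{\mathbb Q_1}(1_{\mathcal G}e^{Z_1})\ge1-\mathbb E_{\mathbb Q_1}\{(1+|Z_1|)1_{\mathcal G^c}\}\ge1-C\bar s .
$$
On $\mathcal G$, both $a$ and $Kg_1$ are $C\sqrt{\bar s}$-Lipschitz functions of $B/\sqrt\sigma$. By (B1), $\mathbb E_{\mathbb P_1}e^{-a}\le\exp(-\mathbb E_{\mathbb P_1}a+C\bar s)$, and $\mathrm{Var}(Kg_1)\le C\bar s$. Therefore $\mathbb E_{\mathbb P_1}a\le C\bar s$.

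The marginal law of $B$ under $\mathbb P_n$ does not depend on $n$. Under $\mathbb P_n$ the linear term of $Z_n$ has mean zero, and Gaussian fourth moments give
$$
\mathbb E\,\mathrm{tr}(T_1T_2)=n(n+1)\,\mathbb E\|\Sigma_{12}\|_F^2+n\,\mathrm{Var}(Kg_1).
$$
Since $\Sigma_{12}=-\Sigma_{11}B$, we have $\mathbb E\|\Sigma_{12}\|_F^2\le CK\bar s$. Thus $\mathbb E_{\mathbb P_n}Z_n\le Cn^2\bar s^2$. Taking expectations in (12) bounds the divergence of the joint laws, and hence that of their $\mathbf Y$-marginals. ∎

**Proof of Lemma 8.** The means of the $\Phi^{tu}$ tend to zero. Each $\Phi^{tu}$ has covariance $R$, and distinct pairs $(t,u)$ are uncorrelated. The matrix $R_\infty$ is nonsingular by the argument of Lemma 1.

Any linear combination of the centered coordinates is a centered quadratic form in a standard Gaussian vector, with a matrix of operator norm $O(K^{-1/2})$. After diagonalization, Lyapunov's theorem gives convergence in law. Then (B4) gives convergence in total variation, which a vanishing shift does not affect. ∎

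## Appendix B. Auxiliary results

**(B1) Concentration** (Ledoux [16]). Let $\Xi$ have independent coordinates, either standard Gaussian or bounded by $\Lambda$. For convex 1-Lipschitz $f$, we have $\mathrm P\{|f(\Xi)-\operatorname{med}f|>t\}\le Ce^{-ct^2}$. For a standard Gaussian vector conditioned on a convex set of positive measure, every 1-Lipschitz $f$ satisfies $\mathrm Ee^{t(f-\mathrm Ef)}\le e^{t^2/2}$.

**(B2) Sample covariances** (Vershynin [26], Theorems 4.6.1 and 6.2.1). Let $S$ be the second-moment matrix of $n$ independent $N(0,\Sigma)$ vectors in $\mathbb R^k$, with $\|\Sigma\|\le\Lambda$. For fixed $M$, each of the following holds with probability at least $1-2e^{-t}$:
$$
\|S-\Sigma\|\le C\Big(\sqrt{\tfrac{k+t}n}+\tfrac{k+t}n\Big),\qquad|\mathrm{tr}\{(S-\Sigma)M\}|\le C\Big(\|M\|_F\sqrt{\tfrac tn}+\|M\|\tfrac tn\Big).
$$

**(B3) Extreme eigenvalues** (Bandeira et al. [2], with the formula of Lehner [17]). Let $X$ be a symmetric $N\times N$ matrix with jointly Gaussian entries, and put $X_0=X-\mathrm EX$. Suppose that $\|\mathrm EX_0^2\|$ is bounded and that the covariance matrix of the entries has norm $o(\log^{-3}N)$. Then for deterministic $Z\succ0$,
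$$
\lambda_{\max}(X)\le\lambda_{\max}\{Z^{-1}+\mathrm EX+\mathrm E(X_0ZX_0)\}+o_P(1).
$$

**(B4) Total variation** (Nourdin & Poly [20]). If vectors of fixed length, with coordinates in the second Wiener chaos, converge in law to a nondegenerate Gaussian vector, then they converge in total variation.

**(B5) Freeness and subordination.** Independent Haar orthogonal matrices converge in joint moments, in probability, to free Haar unitaries. They are asymptotically free from any bounded deterministic family whose joint moments converge (Collins & Śniady [6]). Let $X,Y$ be self-adjoint and free over $\mathcal B$ in a tracial von Neumann algebra, and let $t\in\mathcal B$ have $\operatorname{Im}t\succ0$. Then the conditional expectation of $(X+Y+t)^{-1}$ onto the algebra generated by $\mathcal B$ and $X$ equals $\{X+\omega(t)\}^{-1}$ for some $\omega(t)\in\mathcal B$ (Voiculescu [27]).

**(B6) Fano's inequality.** If each of $M$ laws has Kullback–Leibler divergence at most $\kappa$ from a common law, then every rule for identifying the law has average error probability at least $1-(\kappa+\log2)/\log M$.

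## References

1. N. Aben et al. iTOP: inferring the topology of omics data. *Bioinformatics* 34, 2018.
2. A. Bandeira, M. Boedihardjo and R. van Handel. Matrix concentration inequalities and free probability. *Invent. Math.* 234, 2023.
3. A. Bandeira and R. van Handel. Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Ann. Probab.* 44, 2016.
4. S. Bubeck, J. Ding, R. Eldan and M. Rácz. Testing for high-dimensional geometry in random graphs. *Random Structures Algorithms* 49, 2016.
5. T. Cai, W. Liu and X. Luo. A constrained $\ell_1$ minimization approach to sparse precision matrix estimation. *J. Amer. Statist. Assoc.* 106, 2011.
6. B. Collins and P. Śniady. Integration with respect to the Haar measure on unitary, orthogonal and symplectic group. *Comm. Math. Phys.* 264, 2006.
7. X. Du and S. Ghosal. Multivariate Gaussian network structure learning. arXiv:1709.05552, 2017.
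8. R. Eldan. An efficiency upper bound for inverse covariance estimation. arXiv:1112.0669, 2011.
9. L. Erdős, A. Knowles, H.-T. Yau and J. Yin. Delocalization and diffusion profile for random band matrices. *Comm. Math. Phys.* 323, 2013.
10. J. Friedman, T. Hastie and R. Tibshirani. Sparse inverse covariance estimation with the graphical lasso. *Biostatistics* 9, 2008.
11. M. Ghanbari, J. Lasserre and M. Vingron. The distance precision matrix: computing networks from non-linear relationships. *Bioinformatics* 35, 2019.
12. D. Janzing, P. Hoyer and B. Schölkopf. Telling cause from effect based on high-dimensional observations. *ICML*, 2010.
13. K. Khare, S.-Y. Oh and B. Rajaratnam. A convex pseudolikelihood framework for high dimensional partial correlation estimation with convergence guarantees. *J. R. Stat. Soc. B* 77, 2015.
14. M. Kolar, H. Liu and E. Xing. Graph estimation from multi-attribute data. *J. Mach. Learn. Res.* 15, 2014.
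15. W. Kong and G. Valiant. Estimating learnability in the sublinear data regime. *NeurIPS*, 2018; arXiv:1805.01626.
16. M. Ledoux. *The Concentration of Measure Phenomenon.* AMS, 2001.
17. F. Lehner. Computing norms of free operators with matrix coefficients. *Amer. J. Math.* 121, 1999.
18. J. Li and S. X. Chen. Two sample tests for high-dimensional covariance matrices. *Ann. Statist.* 40, 2012.
19. N. Meinshausen and P. Bühlmann. High-dimensional graphs and variable selection with the lasso. *Ann. Statist.* 34, 2006.
20. I. Nourdin and G. Poly. Convergence in total variation on Wiener chaos. *Stochastic Process. Appl.* 123, 2013.
21. P. Robert and Y. Escoufier. A unifying tool for linear multivariate statistical methods: the RV-coefficient. *Appl. Statist.* 25, 1976.
22. L. Schäfer and F. Wegner. Disordered system with $n$ orbitals per site: Lagrange formulation, hyperbolic symmetry, and Goldstone modes. *Z. Phys. B* 38, 1980.
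23. P. Smouse, J. Long and R. Sokal. Multiple regression and correlation extensions of the Mantel test of matrix correspondence. *Syst. Zool.* 35, 1986.
24. G. Székely and M. Rizzo. Partial distance correlation with methods for dissimilarities. *Ann. Statist.* 42, 2014.
25. J. Tugnait. Multi-attribute graph estimation with sparse-group non-convex penalties. arXiv:2505.11984, 2025.
26. R. Vershynin. *High-Dimensional Probability.* Cambridge University Press, 2018.
27. D. Voiculescu. The coalgebra of the free difference quotient and free probability. *Int. Math. Res. Not.*, 2000.
28. W. Wang, M. Wainwright and K. Ramchandran. Information-theoretic bounds on model selection for Gaussian Markov random fields. *ISIT*, 2010.
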